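\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Bd}{\mathbb B^d}
\newcommand{\mA}{\mathcal A}
\newcommand{\mB}{\mathcal B}
\newcommand{\mF}{\mathcal F}
\newcommand{\mG}{\mathcal G}
\newcommand{\mH}{\mathcal H}
\newcommand{\mU}{\mathcal U}
\newcommand{\mV}{\mathcal V}
\newcommand{\mW}{\mathcal W}
\newcommand{\mX}{\mathcal X}
\newcommand{\eR}{\widehat{\mathfrak R}_n}
\newcommand{\eG}{\widehat{\mathfrak G}_n}
\newcommand{\wR}{\mathfrak R_n^*}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aconv}{aconv}
\DeclareMathOperator{\sgn}{sgn}
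\DeclareMathOperator{\supp}{supp}

\title{Sharp Statistical Complexity of\\ Variation Brownian Kernel Ladders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function-space norm should control learning without help from a parameter
count. For the Variation Brownian Kernel Ladder (VBKL), Mohammadigohari proved
a Rademacher bound of order $(P\ln P\ln n/n)^{1/2}$ for finite architectures
with $P$ parameters and left the full space open. We show that the worst-case
Rademacher complexity of the full depth-$L$ unit ball, for $n$ samples from the
unit ball of $\R^d$, equals
\[
\min\bigl\{n^{-\theta},\;2^{L/2}d^{1/2-\theta}n^{-1/2}\bigr\}+n^{-4\theta},
\qquad \theta=2^{-L},
\]
up to absolute constants, for all $n,d\ge1$ and $L\ge2$. This is also the
minimax excess risk under the absolute loss. At depth two it replaces the rate
$\min\{(d/n)^{1/2},n^{-1/6}\}$ of Follain and Bach by the optimal
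$\min\{d,n\}^{1/4}n^{-1/2}$. For the finite architectures we gain a power of
$P$, remove the factor $\ln n$, and show that the new exponents are optimal.
We also find the rate at unbounded width, and give a necessary and sufficient
condition for the VBKL spaces to grow strictly with depth.
\end{abstract}

\section{Introduction}

A deep function space is statistically useful to the extent that its norm
limits what can be fitted to noise. A bound that also counts parameters does
not settle this matter, since it deteriorates as a discretization approaches
the space it is meant to represent.

The Variation Brownian Kernel Ladder was introduced by \citet{vbkl}. Its
depth-$L$ atoms are the functions $g_{L-1}\circ\cdots\circ g_1(\omega^\top x)$
with $g_j(0)=0$ and $\int|g_j'|^2\le1$, and its elements are integrals of atoms
against signed measures. The main statistical result of that paper, its
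Theorem~2, concerns an associated class $\mW_R^{L;m,G}$ whose lower layers have
width $m$, piecewise-linear profiles on $G$ cells, and $P$ parameters in total.
For inputs in the Euclidean unit ball it reads
\begin{equation}\label{eq:old}
\mathfrak R_n\bigl(\mW_R^{L;m,G}\bigr)
\le R\min\Bigl\{1,\;C_L\sqrt{P\ln(eP)\ln(en)/n}\Bigr\}.
\end{equation}
Statistical bounds for the full space are listed there as future work. This
leads to our question: \emph{what is the statistical complexity of a Brownian
variation ball as a function of sample size, dimension and depth, and how much
of it is due to the architecture?}

We answer the first part up to absolute constants. For the second, we improve
\eqref{eq:old} polynomially and identify the rate that remains when width and
resolution are unrestricted.

\paragraph{Why threshold traces do not suffice.}
The proof of \eqref{eq:old} counts the subsets of the sample cut out by
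thresholding a lower-level support. In the full space with $L\ge3$, every subset
of a sample of distinct nonzero points is cut out in this way, so the count
gives no decay. We keep track of scale. A Brownian layer turns an $L^1$ error
$\delta$ into an $L^2$ error of at most $\sqrt\delta$, and it can turn a margin
$\gamma$ into a margin $\sqrt{\gamma/2}$. These two facts match at every depth.
At the critical depth $L=3$ the entropy integral diverges, and we avoid the
resulting logarithm by sorting thresholds according to how often the first
profile crosses them.

\paragraph{Earlier Brownian bounds.}
Up to an intercept, the depth-two space is that of \citet{follain}, who prove
the rate $\min\{(d/n)^{1/2},n^{-1/6}\}$ up to logarithmic factors.
\citet{bkl} obtain $n^{-1/2}$ bounds for finitely many kernel ladders chosen
independently of the data, and \citet{cov} bounds the risk over kernel-ladder
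balls through their empirical Gaussian complexity. \citet{heads} prove upper
and lower bounds for Brownian heads in terms of the threshold traces of the
underlying representations. For the full VBKL ball, bounds of that form meet
the obstruction just described.

\paragraph{Relation to chain rules and entropy methods.}
Complexity bounds for compositions with Lipschitz outer maps are given by
\citet{maurer}, \citet{golowich}, \citet{chu} and \citet{jacot}, and for deep
variation spaces with a prescribed activation by \citet{nakhleh}. Brownian
profiles need not be Lipschitz. Our one-layer estimate adapts the
Sudakov--Dudley argument of \citet{golowich} to this case. The multiplication of
H\"older exponents under composition is familiar from \citet{schmidt}, and
covering directions and profiles separately from \citet{mayer}. We also use the
convex-hull entropy argument of \citet{ballpajor} and \citet{carl}, whose
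exponent for half-spaces is known to be sharp \citep{siegel}. The lower bounds
borrow bit extraction from \citet{bmm} and the distance-matrix method from
\citet{alexander} and \citet{ball}. Our parity construction is in the spirit of
the harmonic memorization of \citet{bubeck}.

\paragraph{Scope of the results.}
The upper bounds hold on every sample and for every set of directions. The lower
bounds are worst-case statements, in which all directions are allowed and the
distribution may depend on $n$. We do not address optimization or the
approximation theorems of \citet{vbkl}.

\medskip\noindent
We prove four results.
\begin{enumerate}
\item \textbf{The full ball.} We determine its Rademacher complexity and its
minimax excess risk, with constants independent of $n$, $d$ and $L$
(Theorem~\ref{thm:full}, Corollary~\ref{cor:risk}).
\item \textbf{Finite architectures.} At fixed depth, the factor
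$\sqrt{P\ln(eP)\ln(en)}$ in \eqref{eq:old} becomes
$d^{\theta}(P\ln(eP))^{1/2-2\theta}$, where $\theta=2^{-L}$. These exponents
are attained (Theorem~\ref{thm:finite}).
\item \textbf{The cost of intermediate mixing.} For fixed $d$ and $L\ge3$, the
rate is $n^{-4\theta}$ when superposition occurs only at the output and
$n^{-2\theta(1+1/d)}$ when it occurs at every layer (Theorem~\ref{thm:wide}).
\item \textbf{Strict depth growth.} We replace the local non-degeneracy
hypothesis of \citet[Theorem~1(iii)]{vbkl} by a necessary and sufficient
condition (Proposition~\ref{prop:depth}).
\end{enumerate}

Section~\ref{sec:notation} defines the classes, Section~\ref{sec:results} states
the results, and Section~\ref{sec:proofs} proves them. The standard results we
quote are stated in Appendix~\ref{app:standard}. The lower-bound constructions
and the entropy lemmas are proved in Appendices~\ref{app:sharp}
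and~\ref{app:lemmas}.

\section{Notation}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$, and $\Bd$ for the closed
Euclidean unit ball. The letters $c,C$ denote positive absolute constants that
may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. For a depth
$L\ge2$, put
\[
\theta:=2^{-L},\qquad p:=2^{L-2}=\frac1{4\theta},\qquad
q:=2^{L-1}=\frac1{2\theta}.
\]
Let $\mH$ be the space of absolutely continuous $g:\R\to\R$ with $g(0)=0$ and
$\|g\|_{\mH}^2:=\int|g'|^2<\infty$. Its reproducing kernel is the Brownian kernel
$(|s|+|t|-|s-t|)/2$. Let $\mG$ be its unit ball, and write
$\mG\circ\mA:=\{g\circ a:g\in\mG,\ a\in\mA\}$. Cauchy--Schwarz and the
fundamental theorem of calculus give
\begin{gather}
\sup_{g\in\mG}|g(s)-g(t)|=|s-t|^{1/2},\label{eq:holder}\\
g(s)=\int_{\R}g'(t)\sgn(t)\,\mathbf 1\{s/t>1\}\,dt.\label{eq:layer}
\end{gather}
In particular, every $g\in\mG$ maps $[-1,1]$ into itself.

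\subsection{Path Dictionaries and the VBKL Ball}

Let $\mX\subseteq\R^d$ be compact and let $\Omega\subseteq\mathbb S^{d-1}$ be
nonempty. Following \citet{vbkl}, set
\[
\mU_1:=\{x\mapsto\omega^\top x:\omega\in\Omega\},\qquad
\mU_{l+1}:=\mG\circ\mU_l .
\]
The ball $\mV_R^{(L)}$ consists of the functions $\int_{\mU_L}u\,d\mu(u)$, where
$\mu$ is a signed Borel measure on $\mU_L\subseteq C(\mX)$ with
$\|\mu\|_{\rm TV}\le R$. Given a Borel probability measure $\nu$ on $\mX$, the
space $\mV^{(L)}\subseteq L^2(\nu)$ is the union of these balls. It is normed by
the infimum of $\|\mu\|_{\rm TV}$ over representing measures.

\subsection{Finite Lower-Support Architectures and Their Wide Limit}

Fix $m\ge1$ and a grid with $G\ge2$ cells that has $0$ as a knot. When
$\mX\subseteq\Bd$, the grid covers $[-1,1]$. Let $\mathcal Q$ consist of the
$g\in\mG$ that are affine on each cell and constant on either side of the grid.
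For $L\ge3$ consider the recursion
\begin{equation}\label{eq:arch}
a_j^{(1)}(x)=\omega_j^\top x,\qquad
a_j^{(l+1)}=\sum_{k=1}^mW_{jk}^{(l)}\;g_k^{(l)}\circ a_k^{(l)},
\qquad l\in[L-2].
\end{equation}
Here $\omega_j\in\Omega$, $g_k^{(l)}\in\mathcal Q$, and each row of each
$W^{(l)}$ has $\ell^1$ norm at most one. The last matrix has one row and the
others have $m$ rows. The outputs $a_1^{(L-1)}$ form the class
$\mA_{L-1}^{m,G}$, whose parameter count is
\[
P:=md+(L-2)m(G+1)+(L-3)m^2+m.
\]
For $L=2$, put $\mA_1^{m,G}:=\mU_1$ and $P:=d$. The class $\mW_R^{L;m,G}$ of
\citet{vbkl} is defined like $\mV_R^{(L)}$, with $\mG\circ\mA_{L-1}^{m,G}$ in
place of $\mU_L$.

To remove the limits on width and resolution, define
\[
\mB_1:=\mU_1,\qquad \mB_{l+1}:=\conv(\mG\circ\mB_l).
\]
For $l\ge2$ these classes are convex and symmetric. Hence
$\mU_L\subseteq\mB_L$ and $\mA_{L-1}^{m,G}\subseteq\mB_{L-1}$.

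\subsection{Statistical Learning Framework}

For a sample $x_1,\dots,x_n$ and independent uniform signs $\varepsilon_i$, let
\[
\eR(\mF):=\E\sup_{f\in\mF}\frac1n\sum_{i=1}^n\varepsilon_if(x_i).
\]
Its mean over an independent sample from $\nu$ is $\mathfrak R_n(\mF)$. We write
$\wR(\mF)$ for the supremum of that mean over all distributions $\nu$ on $\Bd$.
For a loss $\ell$ and $n$ independent copies of $(X,Y)$, the risks are
$\mathcal R(F):=\E\,\ell(F(X),Y)$ and
$\mathcal R_n(F):=n^{-1}\sum_i\ell(F(X_i),Y_i)$. Since the dictionaries are
symmetric, linearity in $\mu$ gives, as in \citet{vbkl},
\begin{equation}\label{eq:reduction}
\eR\bigl(\mV_R^{(L)}\bigr)=R\,\eR(\mU_L),\qquad
\eR\bigl(\mW_R^{L;m,G}\bigr)=R\,\eR\bigl(\mG\circ\mA_{L-1}^{m,G}\bigr).
\end{equation}

\begin{remark}[Normalization]\label{rem:scale}
Except in Proposition~\ref{prop:depth}, we take $\mX=\Bd$ and
$\Omega=\mathbb S^{d-1}$. This loses nothing in the upper bounds. Shrinking
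$\Omega$ shrinks the classes, and $g\mapsto r^{-1/2}g(r\,\cdot)$ is a linear
isometry of $\mH$ for $r>0$. Applying it layer by layer shows that, on a sample
with $\max_i\|x_i\|_2\le r$, our upper bounds hold with the extra factor
$r^{2\theta}$. The grid is rescaled differently in each layer, which is harmless:
we only use that each profile lies in the unit ball of a fixed $G$-dimensional
subspace of $\mH$. The same scaling shows that $g(w^\top x)\in\mU_2$ for all
$g\in\mG$ and $w\in\Bd$.
\end{remark}

\section{Analytical and Statistical Properties}\label{sec:results}

We first settle when an additional layer enlarges the space. We then measure the
enlargement for the full ball, for finite architectures, and for their wide
limit.

\subsection{Analytical Properties: Strict Growth with Depth}

\begin{prop}[Exact criterion for a strict hierarchy]\label{prop:depth}
Let $\mX$, $\Omega$ and $\nu$ be arbitrary as in Section~\ref{sec:notation}, and
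let $Z$ be the orthogonal projection of $\supp\nu$ onto the span of $\Omega$. If
$Z$ is infinite, then $\mV^{(L)}\subsetneq\mV^{(L+1)}$ for every $L\ge2$. If $Z$
is finite, all these spaces coincide.
\end{prop}

Theorem~1(iii) of \citet{vbkl} assumes that $\supp\nu$ contains a Lipschitz curve
along which a projection grows linearly from zero. Proposition~\ref{prop:depth}
needs no curve, so it also covers countable and totally disconnected supports.

\subsection{Statistical Properties of the Full VBKL Ball}

Our main result is stated in terms of
\[
\Phi_L(n,d):=\min\Bigl\{n^{-\theta},\;
\frac{2^{L/2}\,d^{1/2-\theta}}{\sqrt n}\Bigr\}+n^{-4\theta}.
\]

\begin{theorem}[Sharp Rademacher complexity of the full ball]\label{thm:full}
For all $n,d\ge1$, $L\ge2$ and $R>0$,
\[
c\,R\,\Phi_L(n,d)\;\le\;\wR\bigl(\mV_R^{(L)}\bigr)\;\le\;C\,R\,\Phi_L(n,d).
\]
The upper bound holds for $\eR$ on every sample in $\Bd$.
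\end{theorem}

The first term of $\Phi_L$ is the cost of choosing the direction, and the second
is the cost of oscillation in the profiles. For example,
\[
\Phi_2\asymp\frac{(d\wedge n)^{1/4}}{\sqrt n},\qquad
\Phi_3\asymp\frac{(d\wedge n)^{3/8}}{\sqrt n},\qquad
\Phi_4\asymp\frac{(d\wedge n)^{7/16}}{\sqrt n}+\frac1{n^{1/4}} .
\]
In fixed dimension the rate $n^{-1/2}$ thus holds exactly for $L\le3$. The best
dimension-free rate is $n^{-2^{-L}}$. No estimator can avoid these rates.

\begin{corollary}[Generalization and minimax risk]\label{cor:risk}
Let $X$ take values in $\Bd$.
\begin{enumerate}[(i)]
\item If $\ell$ is $[0,1]$-valued and $L_\ell$-Lipschitz in its first argument,
then with probability at least $1-\delta$, every $F\in\mV_R^{(L)}$ satisfies
\[
\mathcal R(F)\le\mathcal R_n(F)+CL_\ell R\,\Phi_L(n,d)
+\sqrt{\ln(1/\delta)/(2n)}.
\]
\item For $\ell(t,y)=|t-y|$,
\[
\inf_{\widehat F}\ \sup\
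\Bigl(\E\,\mathcal R(\widehat F)-\inf_{F\in\mV_1^{(L)}}\mathcal R(F)\Bigr)
\asymp\Phi_L(n,d).
\]
The supremum is over all laws on $\Bd\times[-1,1]$, and the estimator
$\widehat F$ need not belong to $\mV_1^{(L)}$.
\end{enumerate}
\end{corollary}

\subsection{Statistical Properties of Finite Architectures}

The recursion \eqref{eq:arch} mixes coordinates, so it is not covered by
Theorem~\ref{thm:full}. The next result treats exactly the class in
\eqref{eq:old}.

\begin{theorem}[Improved architecture-dependent bound]\label{thm:finite}
Let $K:=P(2^L+\ln P)$.
\begin{enumerate}[(i)]
\item For every $L\ge2$, width, grid and sample in $\Bd$,
\begin{equation}\label{eq:new}
\eR\bigl(\mW_R^{L;m,G}\bigr)\le
CR\,\frac{(d\wedge n)^{\theta}\,(K\wedge n)^{1/2-2\theta}}{\sqrt n}.
\end{equation}
\item Let $L\ge3$, $128\le m\le d$ and $n\ge md$. There is a grid for which
$md\le P\le CL^2md$ and
\[
\wR\bigl(\mW_R^{L;m,G}\bigr)\ge
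\frac{cR}{(\ln m)^{9/8}}\cdot\frac{d^{\theta}(md)^{1/2-2\theta}}{\sqrt n}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Since $d\le P$, at fixed depth \eqref{eq:new} is smaller than the second branch
of \eqref{eq:old} by a factor of order at least $P^{\theta}\sqrt{\ln(en)}$. It is
also at most $CRn^{-\theta}$ for every $P$, whereas \eqref{eq:old} gives no decay
once $P\ge n$. At depth three, for instance, $(P\ln P\ln n)^{1/2}$ becomes
$d^{1/8}(P\ln P)^{1/4}$. Corollary~\ref{cor:risk}(i) holds for $\mW_R^{L;m,G}$
with this rate, by the same proof. We compare here with the deterministic bound
of \citet{vbkl}, which also has a version with a sample-dependent envelope.
\end{remark}

Letting the architecture grow reveals the statistical price of superposition at
the intermediate layers.

\begin{theorem}[Unbounded width and resolution]\label{thm:wide}
Let $L\ge3$ and $n,d\ge1$, and set
\[
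\Psi:=(d\wedge n)^{\theta}\,n^{-2\theta(1+1/d)},\qquad
\Lambda:=\min\{d,\ \ln(e+n/d)\}.
\]
Then, with the supremum taken over all widths and grids,
\[
c\,\Lambda^{-5\theta}\,\Psi\;\le\;\sup\,\wR\bigl(\mW_1^{L;m,G}\bigr)
=\wR(\mB_L)\;\le\;C\,\Lambda^{\theta}\,\Psi .
\]
\end{theorem}

The two sides agree up to constants when $d$ is fixed and when $d\ge n$. In
between, they differ by at most $C(\ln(en))^{6\theta}$. For $d\ge2$ we have
$2\theta(1+1/d)<4\theta$. Comparing with Theorem~\ref{thm:full}, we see that for
$d\ge2$ and $L\ge3$ no ball $\mV_R^{(L)}$ contains all the classes
$\mW_1^{L;m,G}$.

\section{Conclusion}

The variation norm alone controls learning in the VBKL space at every depth, at
the rate $\Phi_L(n,d)$. In fixed dimension the parametric rate survives through
depth three, and each further layer halves the exponent. Intermediate mixing
preserves learnability, but makes the exponent depend on the dimension. The
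logarithmic gaps in Theorems~\ref{thm:finite} and~\ref{thm:wide} remain open.

\section{Proofs}\label{sec:proofs}

We prove the upper bounds for the empirical Gaussian complexity $\eG$ on a fixed
sample in $\Bd$. This quantity, the entropies $H$ and $H_1$, and the facts
(S1)--(S6) are given in Appendix~\ref{app:standard}. By \eqref{eq:reduction} and
(S1), it suffices to treat the dictionaries.

\subsection{Proof of Proposition~\ref{prop:depth}}

The inclusion $\mV^{(L)}\subseteq\mV^{(L+1)}$ holds without further assumptions
\citep[Theorem~1(iii)]{vbkl}. Each space embeds continuously in $L^2(\nu)$,
because its atoms are uniformly bounded. Each is complete, because an absolutely
summable series of representing measures converges in total variation.

Every element has a continuous representative, which is unique on $\supp\nu$. For
$x,x'\in\supp\nu$, put $\rho:=\sup_{\omega\in\Omega}|\omega^\top(x-x')|$. By
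\eqref{eq:holder}, the functional $F\mapsto F(x)-F(x')$ on $\mV^{(L)}$ has norm
\[
\sup_{u\in\mU_L}|u(x)-u(x')|=\rho^{2\theta}.
\]
On $\mV^{(L+1)}$ its norm is $\rho^{\theta}$. If the two spaces were equal, the
closed graph theorem would make their norms equivalent, and $\rho^{-\theta}$ would
be bounded over all pairs with $\rho>0$. If $Z$ is infinite, it has an
accumulation point, so there are pairs with arbitrarily small $\rho>0$. The
inclusion is therefore strict.

If $Z$ is finite, the atoms span a finite-dimensional subspace of $L^2(\nu)$,
which is $\mV^{(L)}$. An atom has the form $\phi(\omega^\top x)$ with $\phi(0)=0$,
and $\omega^\top x$ takes finitely many values on $\supp\nu$. A piecewise-linear
element of $\mH$ agrees with $\phi$ at these values. Hence
$\mV^{(L)}\subseteq\mV^{(2)}$.\qed

\subsection{Proof of Theorem~\ref{thm:full}}

\paragraph{Step 1: the dimension-free bound.}
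Lemma~\ref{lem:linear} gives $\eG(\mB_1)\le n^{-1/2}$. By
Lemma~\ref{lem:layer}(ii), $\eG(\mU_L)\le\eG(\mB_L)\le Cn^{-\theta}$. The upper
bound will therefore follow from
\begin{equation}\label{eq:goal}
\eG(\mU_L)\le C\sqrt q\,d^{1/2-\theta}n^{-1/2}+Cn^{-1/p}.
\end{equation}

\paragraph{Step 2: all depths other than three.}
For $0<u\le1/4$,
\begin{equation}\label{eq:pathentropy}
H(\mU_L,4u)\stackrel{(a)}{\le}H(\mU_1,4u^q)+C\sum_{j=0}^{L-2}u^{-2^j}
\stackrel{(b)}{\le}H(\mU_1,u^q)+Cu^{-p}.
\end{equation}
In (a) we apply Lemma~\ref{lem:layer}(i) $L-1$ times, and (b) holds because each
summand is at least four times the previous one. For $u\ge1/4$ the left side
vanishes, since $0\in\mU_L$ and atoms are bounded by one. Dudley's bound (S2) and
Lemma~\ref{lem:linear} give, for $0\le\eta\le1$,
\[
\eG(\mU_L)\le C\sqrt q\,d^{1/2-\theta}n^{-1/2}+C\eta
+Cn^{-1/2}\int_\eta^1u^{-p/2}\,du .
\]
For $L=2$, take $\eta=0$. The integral equals $2$ and is absorbed by the first
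term. For $L\ge4$, take $\eta=n^{-1/p}$. As $p\ge4$, the integral is at most
$\eta^{1-p/2}=\eta\sqrt n$. This proves \eqref{eq:goal} for $L\ne3$.

\paragraph{Step 3: depth three.}
Let $f(x)=g(g_1(\omega^\top x))$ with $g,g_1\in\mG$. Let $I(t)$ be the number of
solutions of $g_1(s)=t$ in $[-1,1]$. By Banach's indicatrix theorem, $I$ is
measurable and its integral is the total variation of $g_1$. Thus
\begin{equation}\label{eq:indicatrix}
\int_\R I(t)\,dt=\int_{-1}^1|g_1'|\le\sqrt2 .
\end{equation}
Write $g=g^-+g^+$ with $g^\pm\in\mG$ and $(g^-)'=g'\mathbf 1\{I\le d^2\}$. Let
$f=f^-+f^+$ be the corresponding decomposition, and let $\mU^\pm$ be the class of
all functions $f^\pm$ obtained in this way. Then
$\eG(\mU_3)\le\eG(\mU^-)+\eG(\mU^+)$.

\emph{Levels crossed rarely.} Put $\phi:=g^-\circ g_1$. For any partition of
$[-1,1]$, a level $t$ lies strictly between consecutive values of $g_1$ at most
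$I(t)$ times, by the intermediate value theorem. So the total variation of $\phi$
on $[-1,1]$ is at most
\[
\int_{\{I\le d^2\}}|g'|\,I\le\Bigl(d^2\int I\Bigr)^{1/2}\le2d .
\]
Also $|\phi(s)-\phi(t)|\le|s-t|^{1/4}$. By Jensen's inequality, moving
$\omega^\top x$ to an element of a $u^4$-net of $\mU_1$ changes $f^-$ by at most
$u$ in empirical $L^2$ norm. For each element of that net, (S4) covers the
possible profiles $\phi$ at radius $u$ with entropy $Cd/u$. On the other hand,
$\mU^-\subseteq\mU_3$, so \eqref{eq:pathentropy} applies as well. Together,
\[
H(\mU^-,8u)\le H(\mU_1,u^4)+C\min\{d/u,\ u^{-2}\}.
\]
Since $\int_0^1\min\{\sqrt{d/u},1/u\}\,du=2+\ln d\le Cd^{3/8}$, (S2) and
Lemma~\ref{lem:linear} give $\eG(\mU^-)\le Cd^{3/8}n^{-1/2}$.

\emph{Levels crossed often.} For $t\ne0$, let $E_t:=\{s\in[-1,1]:g_1(s)/t>1\}$.
As $g_1(0)=0$, the endpoint nearest to $0$ of each component of $E_t$ solves
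$g_1(s)=t$, and different components give different solutions. Thus $E_t$ is a
union of at most $I(t)$ intervals. Let $Y$ be the random variable of
Lemma~\ref{lem:slabs}. Simultaneously for all $f^+\in\mU^+$,
\[
\sum_i\zeta_if^+(x_i)
\stackrel{(a)}{\le}\int_{\{I>d^2\}}|g'(t)|\,
\Bigl|\sum_i\zeta_i\mathbf 1\{\omega^\top x_i\in E_t\}\Bigr|\,dt
\stackrel{(b)}{\le}Y\sqrt n\int|g'|\sqrt I
\stackrel{(c)}{\le}2^{1/4}\,Y\sqrt n .
\]
Here (a) follows from \eqref{eq:layer}, (b) from the definition of $Y$, and (c)
from Cauchy--Schwarz and \eqref{eq:indicatrix}. Since $\E Y\le C$, we get
$\eG(\mU^+)\le Cn^{-1/2}$. This proves \eqref{eq:goal} for $L=3$.

\paragraph{Step 4: the lower bound.}
Let $s:=d\wedge n$. By Lemmas~\ref{lem:ridge} and~\ref{lem:margin}(i), the class
$\mU_L$ shatters $n$ points with margin $n^{-4\theta}/2$, and it shatters $sp$
points with margin $s^{-\theta}/16$. Keep $N=sp\wedge n$ points of the second set.
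If $sp\ge n$, then $s^{-\theta}\sqrt{N/n}\ge n^{-\theta}$. Otherwise $s=d$, and
\[
s^{-\theta}\sqrt{N/n}=\tfrac12\,2^{L/2}d^{1/2-\theta}n^{-1/2}.
\]
Choosing the better of the two sets, we find that
\begin{equation}\label{eq:shatter}
\mU_L\text{ shatters some }N\le n\text{ points with a margin }\gamma
\text{ such that }\gamma\sqrt{N/n}\ge c\,\Phi_L(n,d).
\end{equation}
Lemma~\ref{lem:margin}(ii) completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:risk}}

By (S1) and Theorem~\ref{thm:full},
$\E\sup_F(\mathcal R(F)-\mathcal R_n(F))\le CL_\ell R\,\Phi_L(n,d)$. McDiarmid's
inequality then gives (i). The same expectation bound, applied to approximate
empirical risk minimizers, gives the upper bound in (ii).

For the lower bound, take the points $z_1,\dots,z_N$ and the margin $\gamma\le1$
from \eqref{eq:shatter}, and put $\tau:=\frac14\sqrt{N/n}$. For
$\sigma\in\{\pm1\}^N$, let $X$ be uniform on these points. Given $X=z_j$, let
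$Y=\pm\sigma_j\gamma/2$ with probabilities $(1\pm\tau)/2$. The Bayes predictor
takes the value $\sigma_j\gamma/2$ at $z_j$, and by Lemma~\ref{lem:margin}(iii)
some element of $\mV_1^{(L)}$ takes these values. A prediction with
$\sigma_j\widehat F(z_j)\le0$ has conditional excess risk at least
$\tau\gamma/2$.

If two sign vectors differ in one coordinate, the Kullback--Leibler divergence
between the laws of the samples is
\[
\frac nN\,\tau\ln\frac{1+\tau}{1-\tau}\le\frac{3n\tau^2}N=\frac3{16}.
\]
By Pinsker's inequality their total variation distance is below $1/2$. Pairing
the sign vectors along coordinate $j$, as in Assouad's method, shows that
$\sigma_j\widehat F(z_j)\le0$ has probability at least $1/4$ on average over
$\sigma$. The average excess risk is therefore at least
$\tau\gamma/8\ge c\,\Phi_L(n,d)$.\qed

\subsection{Proof of Theorem~\ref{thm:finite}}

\paragraph{Step 1: a width-free bound.}
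The proof of Theorem~\ref{thm:full} gives
$\eG(\mB_2)=\eG(\mU_2)\le C(d\wedge n)^{1/4}n^{-1/2}$. By
Lemma~\ref{lem:layer}(ii), on every sample of every size $n$,
\begin{equation}\label{eq:widthfree}
\eG(\mB_l)\le C\,(d\wedge n)^{2^{-l}}\,n^{-2^{1-l}},\qquad l\ge2 .
\end{equation}
This proves (i) if $L=2$ or $K\ge n$. Assume from now on that $L\ge3$ and
$d\le K<n$, and write $\mA:=\mA_{L-1}^{m,G}$.

\paragraph{Step 2: entropy at coarse scales.}
Let $Q$ be the empirical measure of the sample. Draw $k$ independent points from
$Q$, with empirical measure $Q_k$, and put $\rho_k:=d^{2\theta}k^{-4\theta}$. By
\eqref{eq:widthfree}, the Gaussian complexity of $\mB_{L-1}$ on any such draw is
at most $C\rho_k$. Apply (S1) to the differences of elements of $\mB_{L-1}$ and
to the absolute value function. It yields a draw for which
\[
\|a-a'\|_{L^1(Q)}\le\|a-a'\|_{L^1(Q_k)}+C\rho_k
\qquad\text{for all }a,a'\in\mB_{L-1}.
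\]
On this draw, (S3) provides a $C\rho_k$-net of $\mB_{L-1}$ with at most $e^k$
elements. Hence $H_1(\mA,C\rho_k)\le k$ on the original sample. For $0<u\le1$,
choose $k=\lceil(d^\theta/u)^q\rceil$, so that $\rho_k\le u^2$. We obtain
\begin{equation}\label{eq:coarse}
H_1(\mA,Cu^2)\le2\,(d^\theta/u)^q .
\end{equation}

\paragraph{Step 3: entropy at fine scales.}
Let $0<\delta\le1$. Use (S6) to choose $\delta$-nets for each direction in the
Euclidean norm, each profile in the norm of $\mH$, and each matrix row in the
$\ell^1$ norm. This gives at most $(3/\delta)^P$ admissible networks. Replace all
parameters of a network by net points, and let $e_l$ be the largest resulting
change of $a_j^{(l)}(x)$ over $j$ and $x\in\Bd$. All activations lie in $[-1,1]$,
where $|g|\le\|g\|_{\mH}$. So \eqref{eq:holder} gives $e_1\le\delta$ and
$e_{l+1}\le\sqrt{e_l}+2\delta$. By induction, $e_l\le4\delta^{2^{1-l}}$. Taking
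$l=L-1$ and $\delta=u^q$ gives
\begin{equation}\label{eq:fine}
H_1(\mA,4u^2)\le P\ln(3u^{-q}),\qquad0<u\le1 .
\end{equation}

\paragraph{Step 4: the entropy integral.}
Put $u_*:=d^\theta K^{-2\theta}\le1$. Then $(d^\theta/u_*)^q=K$ and
$u_*^{-q}\le K$, and
\begin{align*}
\sqrt n\,\eG(\mG\circ\mA)
&\stackrel{(a)}{\le}C+C\int_0^{u_*}\sqrt{P\ln(3u^{-q})}\,du
+C\int_{u_*}^\infty(d^\theta/u)^{q/2}\,du\\
&\stackrel{(b)}{\le}C+Cu_*\sqrt{P(\ln3+q+\ln K)}+Cu_*\sqrt K
\stackrel{(c)}{\le}Cd^\theta K^{1/2-2\theta}.
\end{align*}
Step (a) combines (S2), Lemma~\ref{lem:layer}(i), \eqref{eq:coarse} and
\eqref{eq:fine}. Step (b) uses Jensen's inequality and $q\ge4$. Step (c) uses
$\ln K\le2(2^L+\ln P)$ and $u_*\sqrt K\ge1$. This proves (i).

\paragraph{Step 5: sharpness.}
Let $D\ge1$ be the largest integer with $64D2^D\le m$, and let
$s:=\lfloor(d-1)/D\rfloor$. Then $D\le\log_2m$, $2^D\asymp m/D$ and
$s\asymp d/D$. Take $g$, $b$, $\gamma$ and the points $z_1,\dots,z_N$ from
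Lemma~\ref{lem:parity}. They satisfy
\[
c\,md/D^2\le N\le md\le n,\qquad \gamma\ge c\,D^{-1/4}m^{-1/2}d^{-1/4}.
\]
Fix $\sigma\in\{\pm1\}^N$. Let $w_1,\dots,w_m$ be independent copies of the random
vector in that lemma, and put $a(x):=m^{-1}\sum_kg(w_k^\top x)$. Hoeffding's
inequality gives
\[
\mathbb P\bigl(\sigma_ja(z_j)<\gamma/2\bigr)
\le\exp\bigl(-m\gamma^2/(8b^2)\bigr)=\exp\bigl(-m2^{-D}/32\bigr)\le e^{-2D}.
\]
Each block has fewer than $2^D$ points, so with positive probability all of them
have margin $\gamma/2$. The blocks are independent, so some realization has this
margin at all $N$ points. The last coordinate belongs to no block, and we use it
to complete each $w_k$ to a unit vector without changing $a(z_j)$.

Now follow $a$ by the $L-2$ clipping profiles of Lemma~\ref{lem:margin}(i), the
last of which serves as the outer profile. Let the grid consist of $\pm1$ and the
knots of $g$ and of the other $L-3$ clipping profiles. It does not depend on
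$\sigma$, and $G\le2D+2L$, so $md\le P\le CL^2md$. With all matrix entries equal
to $1/m$, the resulting function belongs to $\mG\circ\mA$. By
Lemma~\ref{lem:margin},
\[
\wR(\mG\circ\mA)\ge c\,\gamma^{4\theta}\sqrt{N/n}
\ge c\,D^{-1-\theta}\,d^\theta(md)^{1/2-2\theta}n^{-1/2}.
\]
Since $\theta\le1/8$, part (ii) follows.\qed

\subsection{Proof of Theorem~\ref{thm:wide}}

\paragraph{Step 1: the wide limit.}
Every element of $\mB_{L-1}$ has the form \eqref{eq:arch} for some finite width,
with profiles in $\mG$. Interpolating a profile on a grid does not increase its
norm, and the interpolants converge uniformly on $[-1,1]$ as the mesh tends to
zero. Hence the classes $\mA_{L-1}^{m,2^m}$ with uniform grids increase with $m$,
and their union is uniformly dense in $\mB_{L-1}$. The equality in the theorem
follows from \eqref{eq:holder} and monotone convergence.

\paragraph{Step 2: the upper bound.}
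If $\Lambda<d$, then $n\le de^d\le e^{2d}$. So $n^{1/d}\le e^2$, and
\eqref{eq:widthfree} gives $\eG(\mB_L)\le C\Psi$.

Suppose that $\Lambda=d$, which forces $d\le n$. We claim that
\begin{equation}\label{eq:b3}
\eG(\mB_3)\le C\,d^{1/4}n^{-(1+1/d)/4}.
\end{equation}
For $d=1$, the class $\mU_2=\mG$ is convex. Hence $\mB_3=\conv\mU_3$, and
\eqref{eq:goal} applies. For $d\ge2$, put $\beta:=4d/(d+1)\ge8/3$.
Lemmas~\ref{lem:hull} and~\ref{lem:layer}(i) give
$H(\mG\circ\mB_2,u)\le Cd\,u^{-\beta}$. By (S2),
$\eG(\mB_3)\le C(d/n)^{1/\beta}$, which implies \eqref{eq:b3} because
$d^{1/d}\le2$. Lemma~\ref{lem:layer}(ii), with $j=L-3$, now yields
\[
\eG(\mB_L)\le Cd^{2\theta}n^{-2\theta(1+1/d)}=C\Lambda^\theta\Psi .
\]

\paragraph{Step 3: the lower bound.}
If $d\ge n$, then $\Psi\le n^{-\theta}\le\Phi_L(n,d)$, and Theorem~\ref{thm:full}
applies. Let $d<n$, and let $D$ be the least positive integer with
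$(2^D-1)/D\ge2n/d$. Then $D\ge2$, and by minimality
\[
2^D\le4(2^{D-1}-1)\le8Dn/d .
\]
Thus $D\le C\ln(e+n/d)$ and $d\wedge D\le C\Lambda$.

If $D\le d$, apply Lemma~\ref{lem:parity} with $s=\lfloor d/D\rfloor\ge d/(2D)$.
It shows that $\mB_2$ shatters $s(2^D-1)\ge n$ points with margin
$cD^{-5/4}d^{1/4}n^{-1/2}$. If $d<D$, apply Lemma~\ref{lem:lattice}. In both cases
$\mB_2$ shatters $n$ points with margin
\[
c\,\Lambda^{-5/4}\,d^{1/4}\,n^{-(1+1/d)/2}.
\]
Parts (i) and (ii) of Lemma~\ref{lem:margin} give
$\wR(\mB_L)\ge c\Lambda^{-5\theta}\Psi$.\qed

\appendix

\section{Additional Notation and Standard Results}\label{app:standard}

Fix $x_1,\dots,x_n\in\Bd$. The Gaussian complexity $\eG$ is defined like $\eR$,
with independent standard normal variables $\zeta_i$ in place of the signs. For
$s\in\{1,2\}$, let $\|f\|_{n,s}^s:=n^{-1}\sum_i|f(x_i)|^s$. Let $H_s(\mF,u)$ be
the logarithm of the least size of a $u$-net of $\mF$ in this seminorm, where nets
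are subsets of $\mF$. We write $H:=H_2\ge H_1$. If $\mF$ is covered by $M$ balls
of radius $u$ with arbitrary centres, then $H_s(\mF,2u)\le\ln M$. The absolutely
convex hull is denoted by $\aconv$.

For (S1)--(S3), (S6) and Gaussian concentration, see \citet{lt} and
\citet{wainwright}.

\begin{enumerate}[label=(S\arabic*)]
\item \emph{Comparison, symmetrization and contraction.} We have
$\eR\le\sqrt{\pi/2}\,\eG$, and neither quantity changes on passing to the convex
hull. If $\ell$ is $L_\ell$-Lipschitz in its first argument, then
$\E\sup_{f\in\mF}(\mathcal R(f)-\mathcal R_n(f))\le2L_\ell\,\mathfrak R_n(\mF)$.

\item \emph{Dudley's bound.} For every $\eta\ge0$,
\[
\eG(\mF)\le C\eta+Cn^{-1/2}\int_\eta^\infty\sqrt{H(\mF,u)}\,du .
\]
In particular, suppose that $\beta\ge8/3$ and $H(\mF,u)\le Bu^{-\beta}$ for all
$u>0$. Taking $\eta=(B/n)^{1/\beta}$ gives $\eG(\mF)\le C(B/n)^{1/\beta}$.

\item \emph{Sudakov's bound.} $H(\mF,u)\le Cn\,\eG(\mF)^2/u^2$.

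\item \emph{Univariate classes.} For every $u>0$, the class $\mG$ has a $u$-net in
the supremum norm on $[-1,1]$ of size at most $e^{C/u}$
\citep[Theorem~5.2]{birman}. The functions on $[-1,1]$ that vanish at $0$ and have
total variation at most $V$ have entropy at most $CV/u$ at radius $u$, in $L^2$ of
any probability measure. This is Theorem~2.7.5 of \citet{vdvw}, applied to the
Jordan decomposition.

\item \emph{VC classes.} There is an absolute constant $A$ such that the indicators
of a class of VC dimension at most $V\ge1$ have a $\sqrt\delta$-net in
$\|\cdot\|_{n,2}$ of size at most $(A/\delta)^V$, for $0<\delta\le1$
\citep{haussler}. By (S2), their Gaussian complexity is at most $C\sqrt{V/n}$.

\item \emph{Volume bound.} A subset of the unit ball of a $k$-dimensional normed
space has a $\delta$-net of size at most $(3/\delta)^k$, for $0<\delta\le1$.
\end{enumerate}

\section{Sharpness Constructions}\label{app:sharp}

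A class $\mF$ \emph{shatters} $z_1,\dots,z_N\in\Bd$ \emph{with margin} $\gamma>0$
if, for every $\sigma\in\{\pm1\}^N$, some $f\in\mF$ satisfies
$\sigma_jf(z_j)\ge\gamma$ for all $j$. A profile specified on an interval is
extended by constants on both sides.

\begin{lemma}[Consequences of a margin]\label{lem:margin}
Let $z_1,\dots,z_N\in\Bd$.
\begin{enumerate}[(i)]
\item If $\mF$ shatters these points with margin $\gamma$, then following its
elements by $L-2$ fixed clipping profiles from $\mG$ gives margin
$\frac12(2\gamma)^{4\theta}\ge\frac12\gamma^{4\theta}$.
\item If $\mF$ shatters them with margin $\gamma$ and $N\le n$, then
$\wR(\mF)\ge\frac\gamma2\sqrt{N/n}$.
\item Suppose that $\mF$ is convex and
$\sup_{f\in\mF}\sum_j\lambda_jf(z_j)\ge\gamma\|\lambda\|_1$ for all
$\lambda\in\R^N$. Then $\mF$ interpolates every vector in
$[-\gamma/2,\gamma/2]^N$. The inequality holds whenever $\mF$ shatters the points
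with margin $\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The clipping profile $(2\gamma)^{-1/2}\max\{-\gamma,\min\{t,\gamma\}\}$ has
norm one. It turns margin $\gamma$ into a margin $\gamma'$ with
$2\gamma'=\sqrt{2\gamma}$. Iterate this $L-2$ times.

(ii) Sample uniformly from the points, and put
$S_j:=\sum_i\varepsilon_i\mathbf 1\{X_i=z_j\}$ and $v:=n/N\ge1$. Then
$\E S_j^2=v$ and $\E S_j^4\le v+3v^2\le4v^2$. By H\"older's inequality,
$\E|S_j|\ge(\E S_j^2)^{3/2}(\E S_j^4)^{-1/2}\ge\sqrt v/2$. Choosing $\sigma_j$ to
be the sign of $S_j$ gives
$\wR(\mF)\ge\gamma n^{-1}\sum_j\E|S_j|\ge\frac\gamma2\sqrt{N/n}$.

(iii) By the separation theorem, the closure of the convex set
$\{(f(z_j))_j:f\in\mF\}$ contains $[-\gamma,\gamma]^N$. A convex subset of $\R^N$
contains the interior of its closure. For the last sentence, take $\sigma_j$ to be
the sign of $\lambda_j$.
\end{proof}

\begin{lemma}[Oscillation and bit extraction]\label{lem:ridge}
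For every $n\ge1$, the class $\mU_2$ shatters $n$ points with margin $1/(2n)$. For
every $s\in[d]$, it shatters $sp$ points with margin $8^{-p}s^{-1/4}$.
\end{lemma}

\begin{proof}
Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. For the first claim,
use the points $(j/n)\mathbf e_1$ and the direction $\mathbf e_1$. The
piecewise-linear profile on $[0,1]$ with $g(0)=0$ and $g(j/n)=\sigma_j/(2n)$ has
$|g'|\le1$, so it lies in $\mG$.

For the second claim, use the points $z_{ji}:=8^{i-p}\mathbf e_j$ with $j\in[s]$
and $i\in[p]$. Let $\psi$ be the $1$-periodic function equal to $t$ on
$[-\frac14,\frac14]$ and to $\frac12-t$ on $[\frac14,\frac34]$. Define
\[
g(t):=8^{1-p}s^{-1/4}\,\psi\bigl(8^{p-1}\sqrt s\,t\bigr),
\qquad0\le t\le s^{-1/2}.
\]
On this interval $|g'|=s^{1/4}$ almost everywhere, so $\|g\|_{\mH}=1$. Given signs
$\sigma_{ji}$, let $c_{ji}:=1$ if $\sigma_{ji}=1$ and $c_{ji}:=5$ otherwise. Put
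\[
a_j:=\sum_{i=1}^pc_{ji}8^{-i}\in(0,1),\qquad
w:=s^{-1/2}\sum_{j=1}^sa_j\mathbf e_j\in\Bd .
\]
Then $g(w^\top z_{ji})=8^{1-p}s^{-1/4}\psi(8^{i-1}a_j)$. The fractional part of
$8^{i-1}a_j$ lies in $[\frac18,\frac14]$ if $\sigma_{ji}=1$, and in
$[\frac58,\frac34]$ otherwise. Hence $\sigma_{ji}\psi(8^{i-1}a_j)\ge\frac18$.
Finally, $g(w^\top x)\in\mU_2$ by Remark~\ref{rem:scale}.
\end{proof}

\begin{lemma}[Parities on disjoint blocks]\label{lem:parity}
Let $s,D\ge1$ be integers with $sD\le d$, and split the first $sD$ coordinates
into $s$ blocks of length $D$. Put
\[
b:=\bigl(\sqrt2\,Ds^{1/4}\bigr)^{-1},\qquad\gamma:=2^{-1-D/2}\,b,\qquad
N:=s(2^D-1).
\]
There are points $z_1,\dots,z_N\in\Bd$, with $2^D-1$ of them supported in each
block, and a piecewise-linear $g\in\mG$ with the following properties.
\begin{enumerate}[(i)]
\item $|g|\le b$, and the knots of $g$ are the points $k/(D\sqrt s)$ with integers
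$|k|\le D$.
\item For every $\sigma\in\{\pm1\}^N$ there is a finitely valued random $w\in\Bd$
with $\E\,g(w^\top z_j)=\sigma_j\gamma$ for all $j$. Its blocks are independent
and its other coordinates vanish.
\end{enumerate}
In particular, $\mB_2$ shatters these points with margin $\gamma$.
\end{lemma}

\begin{proof}
In each block, place the points $y/\sqrt D$ with $y\in\{0,1\}^D\setminus\{0\}$. Let
$\phi(t):=\sgn(t)\operatorname{dist}(t,2\mathbb Z)$, and put
$g(t):=b\,\phi(D\sqrt s\,t)$ for $|t|\le s^{-1/2}$. Then
$\|g\|_{\mH}^2=2b^2D^2\sqrt s=1$, and (i) holds.

Regard the signs in one block as a function $\sigma$ on $\{0,1\}^D$, with
$\sigma(0):=0$. Expand it in the Walsh basis as
$\sigma(y)=\sum_{\xi\in\{0,1\}^D}c_\xi(-1)^{\xi^\top y}$. Parseval's identity gives
$\sum|c_\xi|\le2^{D/2}$, and $\sigma(0)=0$ gives $\sum c_\xi=0$. Since
$(-1)^k=1-2\phi(k)$ for integers $k\ge0$,
\[
\sigma(y)=-2\sum_\xi c_\xi\,\phi(\xi^\top y).
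\]
Let $\Xi$ equal $-\sgn(c_\xi)\xi$ with probability $2^{-D/2}|c_\xi|$ for each
$\xi$, and $0$ with the remaining probability. As $\phi$ is odd,
$\E\,\phi(\Xi^\top y)=2^{-1-D/2}\sigma(y)$. Do this independently in every block,
and let $w$ have the blocks $\Xi/\sqrt{sD}$. Then $\|w\|_2\le1$. At the point $z$
corresponding to $y$ we have $g(w^\top z)=b\,\phi(\Xi^\top y)$, which proves (ii).
\end{proof}

\begin{lemma}[Lattice points]\label{lem:lattice}
For all $n,d\ge1$, the class $\mB_2$ shatters $n$ points with margin
$c\,d^{-1}n^{-(1+1/d)/2}$.
\end{lemma}

\begin{proof}
Let $J:=\lceil n^{1/d}\rceil\le2n^{1/d}$ and $h:=1/(J\sqrt d)$. Choose distinct
points $z_1,\dots,z_n$ in $\{h,2h,\dots,Jh\}^d\subseteq\Bd$. Given
$\lambda\in\R^n$, put $z_0:=0$ and $\lambda_0:=-\sum_{j\ge1}\lambda_j$. The
reproducing property gives
\[
\sup_{g\in\mG}\Bigl(\sum_{j=1}^n\lambda_jg(\omega^\top z_j)\Bigr)^2
=-\frac12\sum_{i,j=0}^n\lambda_i\lambda_j\,|\omega^\top(z_i-z_j)| .
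\]
For $\omega$ uniform on the sphere, $\E|\omega^\top z|=\kappa\|z\|_2$, where
$\kappa=\E|\omega_1|\ge\E\,\omega_1^2=1/d$. Moreover,
\[
\|z\|_2=\frac1{2\sqrt\pi}\int_0^\infty\bigl(1-e^{-t\|z\|_2^2}\bigr)t^{-3/2}\,dt .
\]
Averaging over $\omega$ and using $\sum_{j\ge0}\lambda_j=0$, we get
\[
\sup_{f\in\mU_2}\Bigl(\sum_{j=1}^n\lambda_jf(z_j)\Bigr)^2
\ge\frac{\kappa}{4\sqrt\pi}\int_0^\infty
\sum_{i,j=0}^n\lambda_i\lambda_j\,e^{-t\|z_i-z_j\|_2^2}\;t^{-3/2}\,dt .
\]
The Gaussian matrix in the integrand is positive semidefinite for every $t$. For
$v:=th^2\ge6d$, its off-diagonal row sums are at most
\[
\Bigl(1+2\sum_{k\ge1}e^{-vk^2}\Bigr)^d-1\le(1+2/v)^d-1\le e^{1/3}-1<\tfrac12 ,
\]
so its eigenvalues are at least $1/2$. The integral is therefore at least
$h\|\lambda\|_2^2/\sqrt{6d}$. Since $\|\lambda\|_2^2\ge\|\lambda\|_1^2/n$ and
$\mU_2$ is symmetric,
\[
\sup_{f\in\mU_2}\sum_j\lambda_jf(z_j)\ge c\,d^{-1}n^{-(1+1/d)/2}\|\lambda\|_1 .
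\]
Apply Lemma~\ref{lem:margin}(iii) to $\mB_2$.
\end{proof}

\section{Internal Lemmas}\label{app:lemmas}

\begin{lemma}[One Brownian layer]\label{lem:layer}\leavevmode
\begin{enumerate}[(i)]
\item If the elements of $\mA$ are bounded by one on the sample, then for all
$u>0$,
\[
H(\mG\circ\mA,4u)\le H_1(\mA,4u^2)+C/u .
\]
The left side vanishes for $u\ge1/4$.
\item Suppose that $\eG(\mB_l)\le C_0\tau$ with $\tau\ge n^{-1/2}$. Then
$\eG(\mB_{l+j})\le C_1\tau^{2^{-j}}$ for all $j\ge0$, where $C_1$ depends only on
$C_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $g,\tilde g\in\mG$ and $a,\tilde a\in\mA$, \eqref{eq:holder} gives
\[
\|g\circ a-\tilde g\circ\tilde a\|_{n,2}
\le\|a-\tilde a\|_{n,1}^{1/2}+\sup_{[-1,1]}|g-\tilde g| .
\]
Combine a $4u^2$-net of $\mA$ with a $2u$-net of $\mG$ from (S4). For $u\ge1/4$ the
zero function alone is a net. This proves (i).

By (i) and (S3), $H(\mG\circ\mA,u)\le C(n\,\eG(\mA)^2+1)u^{-4}$ for all $u>0$.
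Then (S2), with $\beta=4$, gives an absolute constant $C_2$ such that
\[
\eG(\mG\circ\mA)\le C_2\max\bigl\{\eG(\mA),\,n^{-1/2}\bigr\}^{1/2}.
\]
Put $C_1:=\max\{1,C_0,C_2^2\}$. Since $C_2\sqrt{C_1}\le C_1$ and
$\tau^{2^{-j}}\ge n^{-1/2}$, part (ii) follows by induction on $j$.
\end{proof}

\begin{lemma}[Entropy of the first layer]\label{lem:linear}
We have $\eG(\mU_1)\le n^{-1/2}$ and
\[
\int_0^1\sqrt{H(\mU_1,u^q)}\,du\le C\sqrt q\,d^{1/2-\theta}.
\]
\end{lemma}

\begin{proof}
First, $n\,\eG(\mU_1)\le\E\|\sum_i\zeta_ix_i\|_2\le\sqrt n$. So (S3) gives
$H(\mU_1,\delta)\le C/\delta^2$. Put $u_*:=d^{-\theta}$, so that
$u_*^q=d^{-1/2}$. As $q\ge2$, the integral over $[u_*,1]$ is at most
$C\int_{u_*}^\infty u^{-q}du\le Cu_*\sqrt d$.

For $u\le u_*$, first cover $\mU_1$ by $e^{Cd}$ balls of radius $d^{-1/2}$. The
class lies in a space of dimension at most $d$, so applying (S6) inside each ball
gives
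\[
H(\mU_1,u^q)\le Cd+d\ln\bigl(3(u_*/u)^q\bigr).
\]
Since $\int_0^{u_*}\ln(u_*/u)\,du=u_*$, Jensen's inequality bounds the integral
over $[0,u_*]$ by $Cu_*\sqrt{qd}$.
\end{proof}

\begin{lemma}[Unions of many parallel slabs]\label{lem:slabs}
Let $\mathcal C_k$ consist of the sets $\{x:\omega^\top x\in E\}$, where
$\omega\in\R^d$ and $E$ is a union of at most $k$ intervals. Define
\[
Y_k:=n^{-1/2}\sup_{T\in\mathcal C_k}\Bigl|\sum_i\zeta_i\mathbf 1_T(x_i)\Bigr|,
\qquad Y:=\sup_{k\ge d^2}Y_k/\sqrt k .
\]
Then $\E Y\le C$.
\end{lemma}

\begin{proof}
Fix $k\ge d^2$ and any $v:=64k$ points. The ordering of their projections, ties
included, is determined by the signs of $M=\binom v2$ linear forms in $\omega$. An
arrangement of $M$ hyperplanes in $\R^d$ has at most
$\sum_{j\le d}2^j\binom Mj\le(2M+1)^d\le v^{2d}$ faces. For each ordering, a member
of $\mathcal C_k$ is determined on the points by at most $2k$ positions at which
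membership changes. This leaves at most
$\sum_{j\le2k}\binom vj\le(32e)^{2k}\le2^{13k}$ choices. Also
$v^{2d}\le2^{16k}$, because $d\le\sqrt k$ and $\log_2v\le8\sqrt k$. There are thus
fewer than $2^v$ traces, and $\mathcal C_k$ has VC dimension below $64k$.

By (S5), and since $\emptyset\in\mathcal C_k$, we have $\E Y_k\le C\sqrt k$. The
variable $Y_k$ is a $1$-Lipschitz function of $\zeta$, so Gaussian concentration
gives $\mathbb P(Y_k>(C+t)\sqrt k)\le e^{-kt^2/2}$. Summing over $k$ shows that
$\mathbb P(Y>C+t)\le2e^{-t^2/2}$ for $t\ge2$. Integrating this tail proves the
claim.
\end{proof}

The last lemma is the convex-hull estimate of \citet{ballpajor} and \citet{carl},
applied to half-spaces. We include a proof because we need the dependence on $d$.

\begin{lemma}[Entropy of the depth-two ball]\label{lem:hull}
For all $\delta>0$, $H(\mB_2,\delta)\le Cd\,\delta^{-2d/(d+1)}$.
\end{lemma}

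\begin{proof}
Let $\mathcal S$ be the finite set of restrictions to the sample of the functions
$\mathbf 1\{w^\top x>1\}$, $w\in\R^d$. By \eqref{eq:layer} and
$\int_{-1}^1|g'|\le\sqrt2$, we have $\mB_2\subseteq\sqrt2\aconv\mathcal S$ on the
sample.

These half-spaces have VC dimension at most $d$. Indeed, any $d+1$ points satisfy a
nontrivial relation $\sum\lambda_iz_i=0$ with $\sum\lambda_i\ge0$, and then some
$\lambda_i$ is positive. If $w^\top z_i>1$ held exactly when $\lambda_i>0$, we would
get $0=\sum\lambda_iw^\top z_i>\sum\lambda_i\ge0$.

We use Maurey's sampling argument in the following form. Let $\Delta$ contain at
most $M$ vectors of norm at most $\rho$, and let $\tau>0$. Then $\aconv\Delta$ is
covered by at most $e^{E(2M,\tau)}$ balls of radius $\rho\sqrt{2/\tau}$, where
\[
E(x,y):=x\ln(1+y/x)+y\ln(1+x/y)\le y\ln(e+ex/y).
\]
The function $E$ is symmetric and increasing in each variable. For $\tau<1$, one
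ball suffices. For $\tau\ge1$, averaging $t=\lfloor\tau\rfloor$ independent draws
from $\Delta\cup(-\Delta)\cup\{0\}$ approximates any point of $\aconv\Delta$ with
mean squared error at most $\rho^2/t$. There are at most
$\binom{2|\Delta|+t}{t}\le e^{E(2M,\tau)}$ such averages.

Fix a real $k\ge1$, and put $\delta_j:=Ak^{-1/d}2^{-j}$ for $j\in\mathbb Z$. If
$\delta_j\ge1$, let $\mathcal N_j:=\{0\}$. Otherwise, let $\mathcal N_j$ be a
$\sqrt{\delta_j}$-net of $\mathcal S$ of size at most $k2^{jd}$, given by (S5).
For large $j$ we have $\mathcal N_j=\mathcal S$. When $\delta_j<1$, let $\Delta_j$
consist of the differences between each point of $\mathcal N_j$ and one nearest
point of $\mathcal N_{j-1}$. Then $|\Delta_j|\le k2^{jd}$, its elements have norm at
most $\sqrt{2\delta_j}$, and $\aconv\mathcal S$ lies in a finite sum
$\sum_j\aconv\Delta_j$.

Cover the $j$th summand using $\tau_j:=k2^{-j/2}$ for $j\ge0$ and
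$\tau_j:=k4^{|j|}$ for $j<0$. The radii sum to at most
\[
2\sqrt A\,k^{-(1+1/d)/2}\Bigl(\sum_{j\ge0}2^{-j/4}+\sum_{j<0}2^{-|j|/2}\Bigr)
\le Ck^{-(1+1/d)/2}.
\]
The logarithms of the cardinalities sum to at most
\[
\sum_{j\ge0}k2^{-j/2}\ln\bigl(e+e\,2^{1+j(d+1/2)}\bigr)
+\sum_{j<0}2k\,2^{-|j|d}\ln\bigl(e+e\,2^{|j|(d+2)}\bigr)\le Cdk .
\]
Thus $H(\mB_2,Ck^{-(1+1/d)/2})\le Cdk$ for all $k\ge1$. For $\delta<1$, choose $k$
so that this radius equals $\delta$. For $\delta\ge1$ the entropy is zero.
\end{proof}

\end{document}
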